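\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\law}{\xrightarrow{law}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title[Weighted moment estimators for an AR(1) model]{Weighted moment estimators for an AR(1) model with non-zero mean driven by an arbitrary stationary Gaussian noise}
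\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the coefficient $\theta$ and the intercept of a first order autoregression whose noise is stationary and Gaussian with known covariance. Lu proved that moment estimators are jointly asymptotically normal when $0<\theta<1$ and the noise has long memory with index $\frac12<H<\frac34$. We show that, once the moments are weighted by the inverse covariance matrix, the studentized estimators are jointly asymptotically normal for every $\theta\neq\pm1$ and every nondegenerate stationary Gaussian noise. No decay of the covariance and no spectral regularity is required. We bound the total variation distance to the normal law with an absolute constant, and show that neither term of the bound can be removed.
\end{abstract}
\maketitle

\section{Introduction}

Let $\xi=(\xi_t,t\in\mathbb Z)$ be a centered stationary Gaussian sequence with known covariance $R_\xi(j)=E(\xi_0\xi_j)$. We observe $X_1,\dots,X_n$, where
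\begin{equation}\label{AR}
X_t=\alpha+\theta X_{t-1}+\xi_t,\qquad X_0=0,
\end{equation}
and we want to estimate $(\theta,\alpha)$. Lu \cite{Lu} treated this problem for $0<\theta<1$ under the long memory condition
\begin{equation}\label{LM}
R_\xi(j)\sim c_\xi\, j^{2H-2}\quad (j\to\infty),\qquad c_\xi>0,\quad \tfrac12<H<1 .
\end{equation}
The estimators of \cite{Lu} are built from the sample mean $\bar X$ and the sample variance. They are strongly consistent, and the main theorem there states that they are jointly asymptotically normal if $H<\frac34$. For $\alpha=0$ and the same range of $H$, Chen, Tian and Li \cite{CTL} gave a Berry--Esseen bound of order $n^{-\min(1/2,\,3-4H)+\epsilon}$. For $H>\frac34$ the sample variance has a slower rate and a non-Gaussian limit \cite{Hos}, so the moments must be changed if normality is to be kept.

Likelihood methods cover all $H$, but the known results need spectral assumptions. For $\alpha=0$ and $|\theta|<1$, Brouste, Cai and Kleptsyna \cite{BCK} proved that the maximum likelihood estimator is asymptotically normal with variance $1-\theta^2$, provided the logarithm of the spectral density is integrable. Soltane \cite{Sol} added almost sure rates and local asymptotic normality under a decay condition on the partial autocorrelations. Takabatake, Yu and Zhang \cite{TYZ} allow an unknown mean and unknown noise parameters, for stationary observations whose spectral density is positive and smooth away from the origin. Edgeworth expansions in smooth stationary models are given in \cite{LRZ}, and Berry--Esseen bounds for a continuous time analogue of \eqref{AR} in \cite{Dou}. For least squares in the explosive case, see \cite{And} and, with dependent noise, \cite{Blu}. Condition \eqref{LM} does not imply the spectral assumptions of \cite{BCK,TYZ}; see Example~\ref{ex:band}.

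In this paper we only assume the following.

\begin{hyp}\label{hyp}
We have $|\theta|\ne1$, and the matrix $\Gamma_n=(R_\xi(i-j))_{1\le i,j\le n}$ is invertible for every $n$.
\end{hyp}

The second condition excludes only spectral measures with finite support. It holds whenever $R_\xi(0)>0$ and $R_\xi(j)\to0$ \cite[Proposition 5.1.1]{BD}, and hence under \eqref{LM}.

Throughout, $\R^n$ carries the inner product $\ip xy=x^{\top}\Gamma_n^{-1}y$, with norm $\|\cdot\|$. Put $\one=(1,\dots,1)$, $\bX=(X_1,\dots,X_n)$, $\bX^-=(X_0,\dots,X_{n-1})$ and
\[
\lambda_n=\|\one\|^{-2},\qquad \ell(x)=\ell_n(x)=\lambda_n\ip{\one}{x},\qquad Px=x-\ell(x)\one .
\]
Thus $\ell$ is the best linear unbiased estimator of a constant observed in the noise $\xi$, and $\lambda_n$ is its variance, which is nonincreasing in $n$. For $n\ge2$ the weighted moment estimators are
\begin{equation}\label{est}
\hat\theta_n=\frac{\ip{P\bX^-}{\bX}}{S_n^2},\qquad \hat\alpha_n=\ell(\bX)-\hat\theta_n\ell(\bX^-),\qquad\text{where } S_n=\|P\bX^-\| .
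\end{equation}
These estimators are classical. They are the generalized least squares estimators, and they maximize the likelihood. Like those of \cite{Lu}, they are computed from the data and $R_\xi$. Multiplying their errors by a triangular square root of the observed information matrix gives
\begin{equation}\label{G}
G_{n,1}=S_n(\hat\theta_n-\theta),\qquad
G_{n,2}=\lambda_n^{-1/2}\big[\hat\alpha_n-\alpha+\ell(\bX^-)(\hat\theta_n-\theta)\big].
\end{equation}
We write
\[
\Delta_n=d_{TV}\big((G_{n,1},G_{n,2}),\,\mathcal N_2(0,I)\big)
\]
for the total variation distance to the standard normal law on $\R^2$.

Let $Y_t=\sum_{j\ge0}\theta^j\xi_{t-j}$ if $|\theta|<1$, and $Y_t=-\sum_{j\ge1}\theta^{-j}\xi_{t+j}$ if $|\theta|>1$. Then
\begin{equation}\label{XY}
X_t=\mu+Y_t+\theta^t\zeta,\qquad \mu=\frac{\alpha}{1-\theta},\qquad \zeta=-\mu-Y_0 ,
\end{equation}
and we set $f(\theta)=E(Y_0^2)>0$. For $n\ge2k$ define
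\[
k=\Big\lceil\frac{1+|\theta|}{|1-|\theta||}\Big\rceil,\qquad m=\frac nk,\qquad
\varepsilon_n=\Big(\frac{\lambda_{n-k}-\lambda_n}{\lambda_k}\Big)^{1/2}.
\]
Here $m$ is an effective sample size. By telescoping, every noise satisfies
\begin{equation}\label{tele}
\sum_{n\ge2k}\varepsilon_n^2\le k .
\end{equation}
Finally, let $h(\omega)\,d\omega/2\pi$ be the absolutely continuous part of the spectral measure of $\xi$. For $|\theta|<1$ and $\log h\in L^1$ put
\[
\mathcal P_\theta[g]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(1-\theta^2)\,g(\omega)}{|1-\theta e^{i\omega}|^2}\,d\omega,\qquad
M(\theta)=(1-\theta^2)f(\theta)\,e^{-\mathcal P_\theta[\log h]} .
\]
Since $(1-\theta^2)f(\theta)\ge\mathcal P_\theta[h]$, Jensen's inequality gives $M(\theta)\ge1$.

We prove four theorems, of which the second is the main one.

\begin{thm}\label{T:cons}
Under Hypothesis~\ref{hyp}, $\hat\theta_n-\theta=O(\sqrt{\log n/n})$ a.s. Moreover, $\hat\alpha_n\to\alpha$ a.s.\ if and only if $\lambda_n\to0$. This condition holds if $R_\xi(j)\to0$.
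\end{thm}

\begin{thm}\label{T:main}
Under Hypothesis~\ref{hyp}, $\Delta_n\to0$ as $n\to\infty$. More precisely, there is a constant $C$, independent of the noise and of $\alpha,\theta,n$, such that the following hold for $n\ge2k$:
\begin{enumerate}
\item $\displaystyle \Delta_n\le C\Big(\frac{\log m}{\sqrt m}+\varepsilon_n\Big)$;
\item $\displaystyle \frac1n\sum_{j=n+1}^{2n}\Delta_j\le C\,\frac{\log m}{\sqrt m}$;
\item if $|\theta|<1$ and $\log h\in L^1$, then $\Delta_n\le C\sqrt{M(\theta)/m}$.
\end{enumerate}
\end{thm}

The values $\theta=\pm1$ have to be excluded: already for white noise and $\alpha=0$, the limit of $G_{n,1}$ is then not normal \cite{DF}.

The next theorem returns to the normalizations $\sqrt n$ and $n^{1-H}$ of \cite{Lu}. Put
\[
v=(1,\theta,\dots,\theta^{n-1}),\qquad q_n=\|Pv\|^2 .
\]

\begin{thm}\label{T:det}
Assume Hypothesis~\ref{hyp} and $|\theta|<1$.
\begin{enumerate}
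\item We have
\[
\Big(\frac{n}{1-\theta^2}+\zeta^2q_n\Big)^{1/2}(\hat\theta_n-\theta)\law\mathcal N(0,1).
\]
The convergence $\sqrt n(\hat\theta_n-\theta)\law\mathcal N(0,1-\theta^2)$ holds if and only if $q_n=o(n)$. If $\log h\in L^1$, then $q_n$ is bounded.
\item Suppose \eqref{LM} holds with any $H\in(\frac12,1)$, and let $\check\alpha_n=(1-\hat\theta_n)\bar X$. Then $n^{1-H}(\check\alpha_n-\alpha)\law\mathcal N(0,\sigma_1^2)$, where $\sigma_1^2=c_\xi/(H(2H-1))$. If also $q_n=o(n)$, then
\[
\big(\sqrt n(\hat\theta_n-\theta),\,n^{1-H}(\check\alpha_n-\alpha)\big)\law
\mathcal N_2\left(0,\begin{pmatrix}1-\theta^2&0\\0&\sigma_1^2\end{pmatrix}\right).
\]
\end{enumerate}
\end{thm}

The last theorem shows that the logarithm and the term $\varepsilon_n$ in Theorem~\ref{T:main}(1) are both needed, even within the class \eqref{LM}. The noises in it depend on $n$.

\begin{thm}\label{T:sharp}
Fix $H\in(\frac12,1)$ and let $\alpha=0$.
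\begin{enumerate}
\item For each $\theta\in(-1,1)$ there is $c_\theta>0$ such that, for every large $n$, some noise satisfying \eqref{LM} has $\varepsilon_n^2\le2/m$ and $\Delta_n\ge c_\theta\log m/\sqrt m$.
\item For $\theta=0$ and every $n\ge3$, some noise satisfying \eqref{LM} has $\Delta_n\ge\frac15$.
\end{enumerate}
\end{thm}

\begin{remark}
The variance in Theorem~\ref{T:det} is strictly smaller than the one in \cite{Lu}. For $H<\frac34$ the latter is $\sigma_H^2/f'(\theta)^2$, where $\sigma_H^2=2\sum_{j\in\mathbb Z}R_Y(j)^2$ and $R_Y$ is the covariance of $Y$. From $\partial_\theta Y_t=\sum_{j\ge1}\theta^{j-1}Y_{t-j}$ we get $f'(\theta)=2\sum_{j\ge1}\theta^{j-1}R_Y(j)$, and the Cauchy--Schwarz inequality gives
\[
\frac{\sigma_H^2}{f'(\theta)^2}\ge1-\theta^2+\frac{2f(\theta)^2}{f'(\theta)^2}.
\]
The value of $\sigma_1^2$ displayed in \cite{Lu} corresponds to $c_\xi=1$.
\end{remark}

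\begin{example}
Suppose $\xi$ has a spectral density $h(\omega)\asymp|\omega|^{a}$ on $[-\pi,\pi]$, with $a=1-2H\in(-1,1)$. This covers fractional Gaussian noise with $0<H<1$ and ARFIMA$(0,d,0)$ noise with $|d|<\frac12$. Then $e^{\mathcal P_\theta[\log h]}\asymp(1-\theta)^a$. Also $\cos(\pi a/2)|1-z|^a\le\operatorname{Re}(1-z)^a$ in the unit disc, and the right side is harmonic, so $\mathcal P_\theta[h]\le C_\xi(1-\theta)^a$. Hence $M$ is bounded on $(-1,1)$, and
\[
\Delta_n\le\frac{C_\xi}{\sqrt{n(1-|\theta|)}}\qquad\text{for all }\alpha\in\R,\ |\theta|<1,\ n\ge2 .
\]
\end{example}

\begin{example}\label{ex:band}
Multiply the spectral density of fractional Gaussian noise with $H>\frac12$ by a smooth, even, nonnegative function which equals $1$ near $0$ and vanishes outside $[-r,r]$, where $r<\pi$. The covariance changes by a rapidly decreasing sequence, so \eqref{LM} holds, while $\log h\notin L^1$. The difference functional $\psi(x)=\sum_{j}(-1)^j\binom{n-1}{j}x_{j+1}$ vanishes on $\one$. Therefore
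\[
(1-\theta)^{2n-2}=\psi(Pv)^2\le q_n\,E\psi(\xi_1,\dots,\xi_n)^2\le q_nR_\xi(0)r^{2n-2}.
\]
If $|\theta|<1$ and $r<1-\theta$, then $\hat\theta_n$ converges exponentially fast by Theorem~\ref{T:det}(1). So the conclusion of \cite{BCK} does not extend to all noises satisfying \eqref{LM}, whereas the studentized limit theorem does.
\end{example}

The proofs rest on two observations. First, the map sending the noise to $\bX^-$ is, up to a scalar, a contraction plus an operator of rank one. The rank one part may be very large. Second, this map is nilpotent, which forces the trace of the contraction to be at most logarithmic in the size of the rank one part. These two facts suffice to apply Stein's method directly to the studentized statistic.

From now on, $C$ and $c$ denote positive absolute constants, which may change between occurrences.

\section{Preliminary}

Adjoints, operator norms and Hilbert--Schmidt norms refer to $\ip\cdot\cdot$. In this Euclidean space $\bxi=(\xi_1,\dots,\xi_n)$ is a standard Gaussian vector, because $E\ip x\bxi^2=\|x\|^2$. The same is true of any $n$ consecutive values of $\xi$. In particular, a linear functional $\psi$ has norm $(E\psi(\bxi)^2)^{1/2}$.

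We use the following standard results. The letter $N$, with or without an index, denotes a standard normal variable.

\begin{enumerate}
\item[(a)] For an operator $K$, the variable $\ip{K\bxi}{\bxi}$ has mean $\tr K$ and variance $\|K\|_{HS}^2+\tr K^2\le2\|K\|_{HS}^2$. If $\|K\|\le1$, the Hanson--Wright inequality \cite{RV} gives $\PP(|\ip{K\bxi}{\bxi}-\tr K|>x)\le2e^{-c\min(x^2/n,\,x)}$.
\item[(b)] On Gaussian polynomials of a given degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension (hypercontractivity; see \cite[Section 2.8]{NP}).
\item[(c)] For smooth $\varphi:\R\to[0,1]$, Stein's equation $g'(x)-xg(x)=\varphi(x)-E\varphi(N)$ has a smooth solution with $|g|\le\sqrt{\pi/2}$ and $|g'|\le2$ \cite[Theorem 3.3.1]{NP}.
\item[(d)] Consider a sequence of random vectors whose components lie in fixed Wiener chaoses and whose covariance matrices converge. If each component has a normal limit, the vectors have a jointly normal limit (Peccati--Tudor; \cite[Theorem 6.2.3]{NP}).
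\item[(e)] If $\sum_{j\ge1}a_jz^j$ is analytic near the disc $|z|\le r$ and has real part at most $a$ on it, then $|a_j|r^j\le2a$ (Carath\'eodory's inequality).
\end{enumerate}

If a linear functional $\psi$ satisfies $\psi(\one)=1$, then $\psi=\ell+\psi\circ P$. Since $\ell(\bxi)$ and $P\bxi$ are independent, $E\psi(\bxi)^2\ge\lambda_n$ and
\begin{equation}\label{blue}
E[\psi(\bxi)\ell(\bxi)]=\lambda_n,\qquad
|\psi(x)-\ell(x)|\le\big(E\psi(\bxi)^2-\lambda_n\big)^{1/2}\|Px\| .
\end{equation}

Let $\sum_{j=0}^{n-1}c_j\xi_{n-j}$, with $c_0>0$, be the error of the best linear prediction of $\xi_n$ from $\xi_1,\dots,\xi_{n-1}$, scaled to have variance one. Put $F_+(x)=\sum_{j=0}^{n-1}c_jx_{n-j}$ and $F_-(x)=\sum_{j=0}^{n-1}c_jx_{j+1}$. The Schur complement formula, and the invariance of $\Gamma_n$ under time reversal, give
\begin{equation}\label{schur}
\|x\|^2=\|(x_1,\dots,x_{n-1})\|^2+F_+(x)^2=\|(x_2,\dots,x_n)\|^2+F_-(x)^2 ,
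\end{equation}
where the shorter vectors are measured with $\Gamma_{n-1}^{-1}$.

\begin{lem}\label{L:U}
There is an orthogonal operator $U$ with $U\one=\one$ and $(Ux)_t=x_{t-1}$ for $2\le t\le n$.
\end{lem}

\begin{proof}
As $c_0>0$, the equation $F_-(Ux)=F_+(x)$ determines $(Ux)_1$ as a linear function of $x$. Then $\|Ux\|=\|x\|$ by \eqref{schur}, and $U\one=\one$ because $F_-(\one)=F_+(\one)$.
\end{proof}

For white noise $U$ is the cyclic shift. In general it is the companion matrix of a para-orthogonal polynomial; such unitary completions of a truncated shift are classical \cite{Sim,Sim2}.

Let $n\ge2$ and
\[
\kappa=1-|\theta|,\qquad \delta=\frac{\kappa}{1+|\theta|},\qquad \gamma=\frac{\kappa}{1-\theta}.
\]
Then $|\gamma|\le1$ and $m\le n|\delta|\le2m$. Note that $\kappa$ and $\delta$ are negative when $|\theta|>1$. Define operators $A$ and $B$ by
\[
(Ax)_t=\kappa\sum_{j<t}\theta^{t-1-j}x_j,\qquad B=\kappa U(I-\theta U)^{-1}.
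\]
The matrix $A$ is strictly lower triangular, and $\kappa\bX^-=A(\alpha\one+\bxi)$. The operator $B$ is normal and commutes with $P$, and
\[
B\one=\gamma\one,\qquad |\delta|\,\|x\|\le\|Bx\|\le\|x\| .
\]
Both $y=Ax$ and $y=Bx$ satisfy $y_t=\theta y_{t-1}+\kappa x_{t-1}$ for $t\ge2$, and $(Ax)_1=0$. Hence
\begin{equation}\label{rank1}
Ax=Bx+\ip wx\,v,\qquad\text{where } w \text{ is defined by }\ip wx=-(Bx)_1 .
\end{equation}

Since $\theta\ne1$, we have $q_n>0$. Let $u=Pv/\sqrt{q_n}$, and let $\Pi$ be the orthogonal projection onto $\{\one,v\}^\perp$. Set
\begin{gather*}
K=\Pi B=\Pi A,\qquad \beta=\|K\|_{HS},\qquad L=1+|\tr K|+|\tr K^2|,\\
W=A^*u,\qquad s=\|W\|,\qquad \tau=\ip Wu .
\end{gather*}
Then $\|K\|\le1$ and $K\one=0$. Also $s>0$, because $u\perp\one$, and $\one$ together with the range of $A$ spans $\R^n$. Introduce the random variables
\[
Z=\ip{W}{\alpha\one+\bxi},\qquad Q=\ip{K\bxi}{\bxi},\qquad \nu=\ip u\bxi,\qquad b=\|K\bxi\| .
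\]
Here $Z$ is Gaussian with variance $s^2$. We have the orthogonal decomposition
\[
y:=\kappa P\bX^-=K\bxi+Zu,\qquad D:=\|y\|=\sqrt{b^2+Z^2}=|\kappa|S_n .
\]
With $T=\ip y\bxi/D=(Q+Z\nu)/D$, formulas \eqref{est} and \eqref{G} become
\begin{equation}\label{repr}
\hat\theta_n-\theta=\frac{\kappa T}{D},\qquad G_{n,1}=\sgn(\kappa)\,T,\qquad G_{n,2}=\frac{\ip\one\bxi}{\|\one\|}.
\end{equation}
In particular, $G_{n,2}$ is exactly standard normal.

\begin{prop}\label{P:struct}
Under Hypothesis~\ref{hyp} the following hold.
\begin{enumerate}
\item $\tau+\tr K=\gamma(\ell(v)-1)$.
\item $L\le C\log(2+s)$ and $|\beta^2-n\delta|\le CL$.
\item $Z-\kappa\sqrt{q_n}\,\zeta$ is centered with variance at most $1$. Hence $\big|s-|\kappa|\sqrt{q_nf(\theta)}\big|\le1$.
\item If $n\ge2k$, then $\ell(v)^2\le2q_n(\lambda_{n-k}-\lambda_n)$ and $|\tau|\le L+2\varepsilon_n(1+s)$.
\end{enumerate}
\end{prop}

\begin{proof}
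(1) By \eqref{rank1}, $A\one=\gamma(\one-v)$. Splitting the trace along $\{\one,v\}^\perp$, $u$ and $\one$ gives $0=\tr A=\tr K+\tau+\ell(A\one)$.

(2) The operator $B-K=(I-\Pi)B$ has rank at most $2$ and norm at most $1$. Therefore
\begin{equation}\label{BK}
|\tr B-\tr K|\le2,\qquad|\tr B^2-\tr K^2|\le4,\qquad 0\le\|B\|_{HS}^2-\beta^2\le2 .
\end{equation}
From $W=B^*u+\sqrt{q_n}\,w$ we get $\|w\|\,\|Pv\|\le1+s$. Put $a=\gamma\ell(v)$. We apply the determinant formula for a rank one perturbation to \eqref{rank1}, using $\det(I-zA)=1$, $v=Pv+\ell(v)\one$ and $\ip w\one=-\gamma$. For complex $|z|<1$ this gives
\[
\exp\Big(\sum_{j\ge1}\frac{\tr B^j}{j}z^j\Big)=\frac{\det(I-zA)}{\det(I-zB)}
=1-z\ip{w}{(I-zB)^{-1}Pv}+\frac{az}{1-\gamma z},
\]
where $\ip\cdot\cdot$ is extended bilinearly. On $|z|\le\frac12$ the right side has modulus at most $2+s+|a|$. By (e),
\[
|\tr B|\le4\log(2+s+|a|),\qquad|\tr B^2|\le16\log(2+s+|a|).
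\]
Part (1), \eqref{BK} and $|\tau|\le s$ now give $|a|\le3+s+4\log(2+s+|a|)$. Hence $|a|\le C(1+s)$, and the bound on $L$ follows.

The eigenvalues of $B$ have the form $\varrho=\kappa/(\bar z-\theta)$ with $|z|=1$. They satisfy $|\kappa+\theta\varrho|=|\varrho|$, that is, $|\varrho|^2=\delta+\frac{2\theta}{1+|\theta|}\operatorname{Re}\varrho$. As $B$ is normal, summing gives
\[
\|B\|_{HS}^2=n\delta+\frac{2\theta}{1+|\theta|}\tr B .
\]
Together with \eqref{BK}, this proves the second bound.

(3) By \eqref{XY},
\[
Z=\kappa\ip u{\bX^-}=\kappa\sqrt{q_n}\,\zeta+\kappa\ip{u}{(Y_0,\dots,Y_{n-1})}.
\]
The vector $(Y_0,\dots,Y_{n-1})$ is a linear combination of blocks of $n$ consecutive values of $\xi$, and the absolute values of the coefficients sum to $1/|\kappa|$. Each block is a standard Gaussian vector, so the last term has $L^2$ norm at most $1$.

(4) We have $\min(|\theta|,|\theta|^{-1})=\frac{1-|\delta|}{1+|\delta|}\le e^{-2|\delta|}$ and $k|\delta|\ge1$. Hence
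\begin{equation}\label{coth}
\frac{1+|\theta|^k}{|1-\theta^k|}\le\frac{1+e^{-2}}{1-e^{-2}}<\sqrt2 .
\end{equation}
Let $\psi_1$ and $\psi_2$ be $\ell_{n-k}$ applied to the first and to the last $n-k$ coordinates. By stationarity and \eqref{blue}, $|\psi_i(v)-\ell(v)|^2\le q_n(\lambda_{n-k}-\lambda_n)$. Since $\psi_2(v)=\theta^k\psi_1(v)$,
\[
(1-\theta^k)\ell(v)=\big(\ell(v)-\psi_2(v)\big)+\theta^k\big(\psi_1(v)-\ell(v)\big),
\]
and \eqref{coth} gives the first claim. Next, $\frac{1-\theta}{1-\theta^k}(Y_k-\theta^kY_0)$ is a linear combination of $\xi_1,\dots,\xi_k$ whose weights sum to $1$. So $\lambda_k\le2(1-\theta)^2f(\theta)$ by \eqref{coth}. Using (3), we obtain
\[
|\gamma\ell(v)|\le|\gamma|\,\varepsilon_n\sqrt{2q_n\lambda_k}\le2\varepsilon_n|\kappa|\sqrt{q_nf(\theta)}\le2\varepsilon_n(1+s).
\]
The bound on $\tau$ now follows from (1).
\end{proof}

\section{Proof of The Strong Consistency}

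\begin{proof}[Proof of Theorem~\ref{T:cons}]
Here the noise and the parameters are fixed, and the $O$-symbols may depend on them. By (a), Gaussian tail bounds and the Borel--Cantelli lemma, almost surely
\[
\|\bxi\|^2\sim n,\qquad Q-\tr K=O(\sqrt{n\log n}),\qquad
|\nu|+|\ell(\bxi)|+\|(I-\Pi)B\bxi\|=O(\sqrt{\log n}).
\]
Since $b^2\ge\delta^2\|\bxi\|^2-\|(I-\Pi)B\bxi\|^2$, we have $D\ge b\ge|\delta|\sqrt n/2$ for all large $n$, a.s.

We claim that also $|\tr K|\le D$ for all large $n$, a.s. For those $n$ with $s\le n^3$, Proposition~\ref{P:struct}(2) gives $|\tr K|\le C\log n$. For those with $s>n^3$, we have $\PP(|Z|\le n)\le n^{-2}$, so that eventually $D\ge|Z|>n\ge|\tr K|$. This proves the claim. Consequently, for all large $n$, a.s.,
\[
|T|\le\Xi_n:=1+|\nu|+\frac{2|Q-\tr K|}{|\delta|\sqrt n}.
\]
Here $\Xi_n=O(\sqrt{\log n})$ a.s.\ and $\sup_nE\,\Xi_n^2<\infty$. The rate for $\hat\theta_n$ follows from \eqref{repr}.

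By \eqref{est} and \eqref{rank1},
\[
\hat\alpha_n-\alpha-\ell(\bxi)
=-\frac TD\,\ell\big(A(\alpha\one+\bxi)\big)
=-\frac TD\Big[\gamma(\alpha+\ell(\bxi))+\big(Z-\ip u{B\bxi}\big)\frac{\ell(v)}{\sqrt{q_n}}\Big].
\]
We have $|Z|\le D$ and $|\ip u{B\bxi}|\le\|(I-\Pi)B\bxi\|$. So Proposition~\ref{P:struct}(4) gives, a.s.,
\[
|\hat\alpha_n-\alpha-\ell(\bxi)|\le O\Big(\frac{\log n}{\sqrt n}\Big)+\Xi_n\sqrt{2(\lambda_{n-k}-\lambda_n)} .
\]
The last term tends to $0$ a.s., since $E\sum_n\Xi_n^2(\lambda_{n-k}-\lambda_n)<\infty$.

By \eqref{blue}, the centered Gaussian sequence $\ell_n(\xi_1,\dots,\xi_n)$ has covariances $\min(\lambda_j,\lambda_n)$. It therefore has the law of a Brownian motion read at the times $\lambda_n$, and converges a.s.\ to a normal variable of variance $\lim\lambda_n$. This proves the equivalence. Finally, $\lambda_n\le E(\frac1n\sum_{t\le n}\xi_t)^2\to0$ if $R_\xi(j)\to0$.
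\end{proof}

\section{The Asymptotic Normality}

We combine Stein's equation with Gaussian integration by parts, as in \cite{NP}. The integration is carried out along the unit vector field $y/D$, which leaves $G_{n,2}$ unchanged.

\begin{prop}\label{P:stein}
For every $\rho\ge\max(\beta,L)$,
\[
\Delta_n\le\PP(D\le\rho/2)+C\Big(\frac L\rho+\frac{|\tau|}{\rho+s}\Big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: integration by parts.} Regard all random variables as functions of $\bxi\in\R^n$. On $\{D>0\}$ let $V=y/D$, and let $\partial$ be the derivative in the direction $V$. Put $\eta=\ip W{K\bxi}$, so that $\ip Wy=\eta+\tau Z$. We have $\partial y=KV+\ip WVu$ and $\dv y=\tr K+\tau$. Direct differentiation gives
\begin{align}
\partial D&=\ip{KV}V+\frac{Z(\eta+\tau Z)}{D^2},\label{dD}\\
\dv V&=\frac{\dv y-\partial D}{D}=\frac{\tr K-\ip{KV}V}{D}+\frac{\tau b^2-Z\eta}{D^3},\label{div}\\
\partial T-1&=\frac{\ip{\partial y}{\bxi}-T\,\partial D}{D}
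=\frac{\ip{Ky}{\bxi}}{D^2}-\frac{T\ip{KV}V}{D}+\frac{(\eta+\tau Z)(\nu b^2-QZ)}{D^4}.\label{dT}
\end{align}
Fix a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, and let $\chi=\chi_0(D/\rho)$. Let $g$ be smooth with $|g|,|g'|\le2$. The vector field $\chi g(T)V$ is smooth and bounded, its first derivatives grow at most polynomially, and it takes values in $\one^\perp$. Given $G_{n,2}$, the vector $P\bxi$ is standard Gaussian in $\one^\perp$, and $T=\ip V{P\bxi}$. Integration by parts in $\one^\perp$ yields
\begin{equation}\label{ibp}
E\big[\chi\,(Tg(T)-g'(T))\mid G_{n,2}\big]=E[\mathcal R_g\mid G_{n,2}],
\end{equation}
where
\[
\mathcal R_g=\chi g(T)\dv V+\chi g'(T)(\partial T-1)+g(T)\,\partial\chi .
\]

\emph{Step 2: a pointwise bound.} Let $\Lambda=(\rho^2+Z^2)^{1/2}$ and
\[
\Psi=1+\nu^2+\ip{Ku}{\bxi}^2+\frac{\eta^2}{s^2}+\frac{b^2+Q^2+\ip{K^2\bxi}{\bxi}^2}{\rho^2}.
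\]
This is a polynomial of degree at most $4$ in $\bxi$. By (a) and $\rho\ge\max(\beta,L)$ we have $E\Psi\le11$, so $E\Psi^4\le C$ by (b). We claim that
\begin{equation}\label{dom}
|\mathcal R_g|\le C\Psi^2\Big(\frac L\Lambda+\frac{s+|\tau|\rho}{\Lambda^2}\Big).
\end{equation}
The left side vanishes unless $D\ge\rho/4$. In that case $17D^2\ge\Lambda^2$, since $D\ge|Z|$. Using $|Z|\le\Lambda$, $\rho\le\Lambda$, $|\ip{KV}V|\le1$ and $Ky=K^2\bxi+ZKu$, we find
\begin{align*}
|\dv V|&\le C\Psi\Big(\frac L\Lambda+\frac{|\tau|\rho^2}{\Lambda^3}+\frac{s}{\Lambda^2}\Big),\\
\frac{|\ip{Ky}{\bxi}|}{D^2}+\frac{|T|}{D}&\le C\Psi^{1/2}\,\frac{\rho+|Z|}{\Lambda^2},\\
\frac{|\eta+\tau Z|\,|\nu b^2-QZ|}{D^4}&\le C\,\frac{\Psi^{1/2}(s+|\tau|\Lambda)\cdot\Psi^{3/2}\rho\Lambda}{\Lambda^4}.
\end{align*}
Moreover, $\partial\chi$ vanishes unless $\rho/4\le D\le\rho/2$. There $\rho\le\Lambda\le2\rho$, and \eqref{dD} gives $|\partial\chi|\le C\rho^{-1}(1+\Psi^{1/2}s/\rho+|\tau|)$. Each of these four bounds is dominated by the right side of \eqref{dom}.

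\emph{Step 3: expectations.} Write $Z=EZ+sN$. The function $x\mapsto E[\Psi^2\mid N=x]$ is a nonnegative polynomial of degree at most $8$, with Gaussian mean at most $C$. All norms on the polynomials of degree at most $8$ are equivalent, so its product with the normal density is bounded by $C$. Hence
\[
E\frac{\Psi^2}{\Lambda^2}\le C\int_\R\frac{dx}{\rho^2+(EZ+sx)^2}\le\frac{C}{\rho s}.
\]
Also $E[\Psi^2\Lambda^{-2}]\le C\rho^{-2}$ and $E[\Psi^2\Lambda^{-1}]\le C\rho^{-1}$. Since $L\ge1$, the right side of \eqref{dom} has expectation at most
\begin{equation}\label{Edom}
C\Big(\frac L\rho+\frac{s+|\tau|\rho}{\rho(\rho+s)}\Big)\le C\Big(\frac L\rho+\frac{|\tau|}{\rho+s}\Big).
\end{equation}

Now let $\varphi:\R^2\to[0,1]$ be smooth. Conditionally on $G_{n,2}$, apply \eqref{ibp} to the solution $g$ of Stein's equation for $\varphi(\cdot,G_{n,2})$. Since $|g'(x)-xg(x)|\le1$, removing the factor $\chi$ costs at most $\PP(D\le\rho/2)$ in expectation. As $G_{n,2}$ is standard normal, \eqref{dom} and \eqref{Edom} give the stated bound for $|E\varphi(T,G_{n,2})-E\varphi(N_1,N_2)|$, with $N_1,N_2$ independent. The supremum over $\varphi$ is the total variation distance, and the sign in \eqref{repr} does not affect it.
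\end{proof}

The next lemma is Szeg\H{o}'s classical bound for the Christoffel function \cite{Sim}. The quantity $\log M$ is the entropy function studied by Bessonov and Denisov \cite{BeD}.

\begin{lem}\label{L:szego}
If $|\theta|<1$ and $\log h\in L^1$, then $\kappa^2q_nf(\theta)\le M(\theta)$.
\end{lem}

\begin{proof}
To a functional $\psi(x)=\sum_tp_tx_t$ associate the polynomial $p(z)=\sum_tp_tz^{t-1}$, so that $\psi(v)=p(\theta)$. By Jensen's inequality and the subharmonicity of $\log|(1-\theta z)p(z)|$,
\[
E\psi(\bxi)^2\ge\frac{\mathcal P_\theta\big[|(1-\theta e^{i\omega})p(e^{i\omega})|^2h\big]}{1-\theta^2}
\ge(1-\theta^2)\,\psi(v)^2\,e^{\mathcal P_\theta[\log h]} .
\]
Taking $\psi=\ip v\cdot$ gives $q_n\le\|v\|^2\le(1-\theta^2)^{-1}e^{-\mathcal P_\theta[\log h]}$. The claim follows because $\kappa\le1-\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Since $\Delta_n\le1$, we may assume in (1) and (3) that $m$ exceeds any fixed absolute constant.

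(1) Propositions~\ref{P:stein} and \ref{P:struct}(2),(4) give, for $\rho\ge\max(\beta,L)$,
\begin{equation}\label{pre}
\Delta_n\le\PP(D\le\rho/2)+C\,\frac{\log(2+s)}{\rho}+C\varepsilon_n .
\end{equation}

Suppose first that $s\ge m$. Then $\beta^2\le2m+CL\le Cs$, so $\rho=\max(\beta,L,\sqrt s)$ satisfies $\sqrt s\le\rho\le C\sqrt s$. We have
\[
\PP(D\le\rho/2)\le\PP(|Z|\le\rho/2)\le\rho/s\le C/\sqrt m
\]
and $\log(2+s)/\sqrt s\le C\log m/\sqrt m$. Thus (1) follows from \eqref{pre}.

Suppose now that $s<m$. Then $L\le C\log m$ and $|\beta^2-n\delta|\le C\log m$, while $n|\delta|\ge m$. For large $m$ this forces $\delta>0$ and $\beta^2\ge m/2\ge L^2$. Take $\rho=\beta$. The variable $b^2$ has mean $\beta^2$ and variance at most $2\beta^2$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
\PP(D\le\beta/2)\le\PP(b\le\beta/2)\le4/\beta^2\le8/m .
\end{equation}
Again (1) follows from \eqref{pre}.

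(2) By \eqref{tele} and the Cauchy--Schwarz inequality, $\frac1n\sum_{j=n+1}^{2n}\varepsilon_j\le\sqrt{k/n}=m^{-1/2}$. So (2) follows from (1). By \eqref{tele} we also have $\varepsilon_n\to0$, and therefore $\Delta_n\to0$.

(3) Lemma~\ref{L:szego} and Proposition~\ref{P:struct}(3) give $s\le2\sqrt{M(\theta)}$. We may assume $M(\theta)\le m$, so that $s<m$. Apply Proposition~\ref{P:stein} with $\rho=\beta$, using \eqref{cheb} and $L+|\tau|\le C(1+s)$. This gives $\Delta_n\le C(1+s)/\sqrt m$, as required.
\end{proof}

In the following lemma the noise may depend on $n$.

\begin{lem}\label{L:joint}
Suppose $\beta\to\infty$ and $L=o(\beta)$. Then $b/\beta\to1$ in probability. If $\Theta_n$ is a vector of fixed dimension, linear in $\bxi$, and $\Theta_n\law\Theta$, then $(Q/\beta,\Theta_n)\law(N,\Theta)$ with $N$ independent of $\Theta$.
\end{lem}

\begin{proof}
The first claim follows from $Eb^2=\beta^2$ and $\operatorname{Var}b^2\le2\beta^2$. Diagonalizing the symmetric part of $K$ gives $Q-\tr K=\sum_ia_i(N_i^2-1)$ with independent $N_i$. Here $|a_i|\le1$ and $2\sum a_i^2=\beta^2+\tr K^2\sim\beta^2$. By Lyapunov's theorem, $(Q-\tr K)/\beta\law N$. This variable lies in the second chaos and is uncorrelated with $\Theta_n$, so (d) applies. Finally, $\tr K=o(\beta)$.
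\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:det}]
(1) By Proposition~\ref{P:struct}(2),(3), $\beta^2=n\delta+O(\log(2+q_n))$ and $Z=\kappa\sqrt{q_n}\,\zeta+O_\PP(1)$. Also $b^2=\beta^2+O_\PP(\beta)$. Since $\delta/\kappa^2=1/(1-\theta^2)$,
\[
S_n^2=\frac{b^2+Z^2}{\kappa^2}=\frac{n}{1-\theta^2}+\zeta^2q_n+O_\PP(\sqrt{n+q_n}).
\]
As $\zeta\neq0$ a.s., the remainder is negligible in probability compared with the sum of the two main terms. Theorem~\ref{T:main} and Slutsky's theorem give the first limit, and the sufficiency of $q_n=o(n)$.

Conversely, suppose $q_n\ge\epsilon n$ along a subsequence, with $\epsilon>0$. Along it,
\[
n(\hat\theta_n-\theta)^2\le(1+o_\PP(1))\,G_{n,1}^2\Big(\frac1{1-\theta^2}+\epsilon\zeta^2\Big)^{-1}.
\]
Pass to a further subsequence on which $(G_{n,1},\zeta)$ converges in law. The limit of the right side has mean strictly less than $1-\theta^2$. Hence $\sqrt n(\hat\theta_n-\theta)$ cannot converge to $\mathcal N(0,1-\theta^2)$. The last assertion of (1) is Lemma~\ref{L:szego}.

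(2) Put $\bar\xi=\frac1n\sum_{t\le n}\xi_t$. Summing \eqref{AR} gives $(1-\theta)\bar X=\alpha+\bar\xi-\theta X_n/n$. By (1), $\hat\theta_n-\theta=O_\PP(n^{-1/2})$, and so
\[
n^{1-H}(\check\alpha_n-\alpha)=n^{1-H}\bar\xi+O_\PP(n^{1/2-H}).
\]
The variable $n^{1-H}\bar\xi$ is centered Gaussian. By \eqref{LM} its variance satisfies
\[
n^{-2H}\sum_{|j|<n}(n-|j|)R_\xi(j)\longrightarrow2c_\xi\int_0^1(1-x)x^{2H-2}\,dx=\sigma_1^2 .
\]
If $q_n=o(n)$, then $\beta^2\sim n\delta$, $L=O(\log n)$ and $Z=o_\PP(\beta)$. Thus $G_{n,1}=Q/\beta+o_\PP(1)$, and Lemma~\ref{L:joint} gives the joint limit.
\end{proof}

\section{The Sharpness of The Bound}

The quantities $\Delta_n$ and $\varepsilon_n$ depend on the noise only through $\Gamma_n$. Every positive definite Toeplitz matrix $\Gamma_n$ comes from a noise satisfying \eqref{LM}. Indeed, let $\Gamma_n^H$ be the matrix of fractional Gaussian noise. For small $\epsilon>0$, the Toeplitz matrix $\Gamma_n-\epsilon\Gamma_n^H$ is positive definite. By the Yule--Walker construction it is the covariance matrix of a causal autoregression, whose covariances decay exponentially. Adding $\sqrt\epsilon$ times an independent fractional Gaussian noise gives the required process. It is therefore enough to prove Theorem~\ref{T:sharp} with autoregressive noises.

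\begin{proof}[Proof of Theorem~\ref{T:sharp}(1)]
Implied constants may depend on $\theta$.

\emph{Step 1: the noise.} Let $\Phi(z)=(1+z/2)^p$, and let $\xi$ be the AR($p$) sequence with spectral density $h(\omega)=|\Phi(e^{i\omega})|^{-2}$. Put
\[
M_p=(1-\theta^2)f(\theta)\Phi(\theta)^2=\mathcal P_\theta\Big[\Big|\frac{2+\theta}{2+e^{i\omega}}\Big|^{2p}\Big].
\]
We have $M_0=1$ and $M_{p+1}\le9M_p$. Moreover $M_p$ grows exponentially, since $|2+e^{i\omega}|<2+\theta$ near $\omega=\pi$. Let $p$ be the least integer with $M_p\ge n$. Then $M_p\asymp n$ and $p\asymp\log n$.

For $n>p$, the numbers $c_j$ in \eqref{schur} are the coefficients of $\Phi$. Iterating \eqref{schur} gives $\lambda_j^{-1}\ge(j-p)\Phi(1)^2$ for $j>p$. Also $\lambda_k\ge\min h/k=\Phi(1)^{-2}/k$. Hence, for large $n$,
\[
\varepsilon_n^2\le\frac{\lambda_{n-k}}{\lambda_k}\le\frac{k}{n-k-p}\le\frac2m .
\]

\emph{Step 2: the sizes of $s$, $\beta$ and $\tau$.} Let $\tilde\Phi(z)=z^n\Phi(1/z)=z^{n-p}(z+\frac12)^p$. Then $F_-(v)=\Phi(\theta)$ and $\theta F_+(v)=\tilde\Phi(\theta)$. Applying \eqref{schur} and its polarization to $v$ and $\one$, we get
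\[
(1-\theta^2)\|v\|^2=\Phi(\theta)^2-\tilde\Phi(\theta)^2,\qquad
(1-\theta)\ip v\one=\Phi(1)\big(\Phi(\theta)-\tilde\Phi(\theta)\big).
\]
The numbers $\tilde\Phi(\theta)$ and $\tilde\Phi'(\theta)$ are exponentially small in $n$, whereas $2^{-p}\le\Phi(\theta)\le\Phi(1)$. It follows that
\[
\ell(v)=O(1/n),\qquad q_n=\|v\|^2-\lambda_n\ip v\one^2\sim\frac{\Phi(\theta)^2}{1-\theta^2}.
\]
Thus $q_nf(\theta)\asymp n$, and Proposition~\ref{P:struct}(2),(3) give $s\asymp\beta\asymp\sqrt n$ and $L=O(\log n)$.

The companion matrix $U$ has first row given by $(Ux)_1=\sum_{j\ge0}c_jx_{n-j}-\sum_{j\ge1}c_jx_j$. Hence $\det(I-zU)=\Phi(z)-\tilde\Phi(z)$, and
\[
\tr B=-\kappa\,\frac{\Phi'(\theta)-\tilde\Phi'(\theta)}{\Phi(\theta)-\tilde\Phi(\theta)}=-\frac{\kappa p}{2+\theta}+o(1).
\]
By \eqref{BK} and Proposition~\ref{P:struct}(1), $\tau=-\tr K+O(1)\asymp\log n$.

\emph{Step 3: the lower bound.} It suffices to bound $\beta\Delta_n/\tau$ away from zero along any subsequence on which $s/\beta\to\sigma\in(0,\infty)$. The variable $Z$ is centered, and the correlation of $Z$ and $\nu$ is $\tau/s\to0$. By Lemma~\ref{L:joint},
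\[
(Z/s,\ \nu,\ Q/\beta,\ b/\beta)\law(N_1,N_2,N_3,1)
\]
with independent $N_i$. Put
\[
z=\sigma N_1,\qquad d=\sqrt{1+z^2},\qquad T_1=\frac{N_3+zN_2}{d},\qquad T_2=\frac{N_2-zN_3}{d}.
\]
Given $z$, the variables $T_1$ and $T_2$ are independent and standard normal.

Apply \eqref{ibp} with $\rho=\beta$ and $g(x)=e^{-x^2/2}$. As in \eqref{cheb}, $\chi=1$ and $\partial\chi=0$ outside an event of probability $O(1/n)$. The terms of \eqref{div} and \eqref{dT} that contain neither $\tau$ nor $\tr K$ are $O_\PP(1/\beta)$. Therefore
\[
\frac\beta\tau\,\mathcal R_g\law g(T_1)\Big(\frac1{d^3}-\frac1d\Big)+g'(T_1)\frac{zT_2}{d^3}.
\]
By \eqref{dom} the left side is $O(\Psi^2)$, so it is uniformly integrable. The last term has mean zero, and we conclude that
\[
\frac\beta\tau\,E\big[2Te^{-T^2/2}\big]\longrightarrow-Eg(N)\;E\frac{z^2}{d^3}<0 .
\]
The function $2xe^{-x^2/2}$ is bounded and has mean zero under the normal law. Hence $\liminf\beta\Delta_n/\tau>0$. Since $\tau/\beta\asymp\log m/\sqrt m$, the proof is complete.
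\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}(2)]
Any numbers $\phi_1,\dots,\phi_{n-1}\in(-1,1)$ are the partial autocorrelations of a stationary autoregression with $R_\xi(0)=1$ (Verblunsky's theorem \cite{Sim}). The Durbin--Levinson recursion \cite[Section 5.2]{BD} and \eqref{schur} give
\[
c_0^{-2}=\prod_{i<n}(1-\phi_i^2),\qquad F_\pm(\one)=c_0\prod_{i<n}(1-\phi_i),\qquad
\frac1{\lambda_n}=\sum_{j=0}^{n-1}\prod_{i=1}^{j}\frac{1-\phi_i}{1+\phi_i}.
\]
Take $\phi_1=r$, $\phi_{n-1}=-r$ and the others zero, and let $r\uparrow1$ with $n$ fixed. Then $c_0\to\infty$, $F_-(\one)=1$ and $\lambda_n\to\frac12$.

As $\theta=0$, we have $v=(1,0,\dots,0)$, and \eqref{schur} gives $\|v\|=c_0$ and $\ip v\one=c_0$. Thus $\ell(v)\sim c_0/2$ and $q_n\sim c_0^2/2$. Since $|\tr K|\le n$ and $f(0)=1$, Proposition~\ref{P:struct}(1),(3) give $\tau\sim c_0/2$ and $s\sim c_0/\sqrt2$.

The variables $Q$ and $b$ stay bounded in probability while $s\to\infty$. So $T-\sgn(Z)\nu\to0$ in probability. The correlation $\tau/s$ of the centered Gaussian pair $(Z,\nu)$ tends to $1/\sqrt2$. Hence
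\[
\PP(G_{n,1}>0)\longrightarrow\frac12+\frac1\pi\arcsin\frac1{\sqrt2}=\frac34 ,
\]
and $\Delta_n\ge\frac15$ for $r$ close to $1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{And} T. W. Anderson, On asymptotic distributions of estimates of parameters of stochastic difference equations, \emph{Ann. Math. Statist.} 30 (1959), 676--687.

\bibitem{BeD} R. Bessonov and S. Denisov, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, \emph{J. Funct. Anal.} 280 (2021), 109002.

\bibitem{Blu} K. S. Blumensaat, Asymptotics of an explosive autoregression under dependence, arXiv:2606.09531.

\bibitem{BD} P. J. Brockwell and R. A. Davis, \emph{Time Series: Theory and Methods}, 2nd ed., Springer, 1991.

\bibitem{BCK} A. Brouste, C. Cai and M. Kleptsyna, Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise, \emph{Math. Methods Statist.} 23 (2014), 103--115.

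\bibitem{CTL} Y. Chen, L. Tian and Y. Li, Second moment estimator for an AR(1) model driven by a long memory Gaussian noise, arXiv:2008.12443.

\bibitem{DF} D. A. Dickey and W. A. Fuller, Distribution of the estimators for autoregressive time series with a unit root, \emph{J. Amer. Statist. Assoc.} 74 (1979), 427--431.

\bibitem{Dou} S. Douissi, Berry Esseen bounds for fractional Vasicek type processes: continuous and high-frequency regimes, arXiv:2611.23985.

\bibitem{Hos} J. R. M. Hosking, Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series, \emph{J. Econometrics} 73 (1996), 261--284.

\bibitem{LRZ} O. Lieberman, J. Rousseau and D. M. Zucker, Valid asymptotic expansions for the maximum likelihood estimator of the parameter of a stationary, Gaussian, strongly dependent process, \emph{Ann. Statist.} 31 (2003), 586--612.

\bibitem{Lu} Y. Lu, Moment estimator for an AR(1) model with non-zero mean driven by a long memory Gaussian noise, arXiv:2208.01927.

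\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}, Cambridge University Press, 2012.

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013), no. 82.

\bibitem{Sim} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}, American Mathematical Society, 2005.

\bibitem{Sim2} B. Simon, Rank one perturbations and the zeros of paraorthogonal polynomials on the unit circle, \emph{J. Math. Anal. Appl.} 329 (2007), 376--382.

\bibitem{Sol} M. Soltane, Asymptotic efficiency in the autoregressive process driven by a stationary Gaussian noise, arXiv:1810.08805.

\bibitem{TYZ} T. Takabatake, J. Yu and C. Zhang, Optimal estimation for general Gaussian processes, arXiv:2509.04987.

\end{thebibliography}
\end{document}
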